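# The Cost of an Unknown Affected Subset in Multisensor Sequential Change Detection with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of sensors produce observation vectors that are iid before, and iid after, an unknown time. At that time the marginal distributions change in an unknown subset of sensors, which belongs to a given class $\mathcal P$. The marginals are known but the dependence among the sensors is not, and both the false alarm rate and Lorden's delay are evaluated in the worst case over it. We ask how much delay is added by not knowing the affected subset. For mutually absolutely continuous marginals, under a second-moment and a non-arithmeticity condition, we determine all attainable vectors of additional delays up to a term that vanishes with the false alarm rate. They are described by Kraft inequalities, one for each family of subsets that share a least favorable pre-change distribution. They are attained by a GLR-CUSUM whose alarms are screened by a goodness-of-fit test. For identical sensors with Kullback–Leibler number $I$, the minimax additional delay converges to $1/I$ times the logarithm of the *matching number* of $\mathcal P$. In particular, it vanishes when any two candidate subsets intersect. In the same setting, and with the best fixed weights, the multichart CUSUM pays the *covering number* instead, and the mixture of local CUSUM statistics pays the *fractional covering number*.

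## 1 Introduction

Consider $K$ sensors that report to a decision maker in real time. An event changes the distribution of the observations in some of them, and it has to be detected quickly while the expected time to a false alarm is kept above a level $\gamma$.

When the distributions before and after the change are known, Page's CUSUM rule [1] is optimal for Lorden's criterion [2], as Moustakides [3] proved. When the affected subset is unknown, one may run the local CUSUM rules in parallel (the multichart CUSUM, see [4]), add their statistics (Mei [5]), or use a mixture likelihood (Xie and Siegmund [6]). Fellouris and Sokolov [7] showed that maximizing or mixing over a class $\mathcal P$ of candidate subsets is *second-order* asymptotically optimal: the additional delay, relative to an oracle that knows the subset, stays bounded as $\gamma\to\infty$.

In Section 3.1 of [7] the change is described through the marginal distributions, and it is pointed out that the sensors need not be independent. The rules of [7] then require the full joint density under every scenario. Since sensors are usually calibrated one at a time, it is natural to take the marginal description as the whole model. *If nothing is known about the dependence, what is the cost of not knowing the affected subset?*

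We answer this question up to $o(1)$ as $\gamma\to\infty$. Throughout, $K$ is fixed, the unknown joint law is constant on each side of the change, and conditions (A1) and (A2) below are in force. The oracle knows the affected subset $A$ but not the dependence. Multiply the additional worst-case delay by the oracle's information number, and call the result the loss $r_A$. Theorem 1 states that a vector of losses is attainable if and only if
$$\sum_{A\in\mathcal M}e^{-r_A}\le1$$
for every family $\mathcal M\subset\mathcal P$ whose members have a common least favorable pre-change distribution.

For identical sensors these families are exactly the families of pairwise disjoint sets. The minimax loss is therefore the logarithm of the matching number of $\mathcal P$ (Theorem 2). For example, if the change is known to reach a majority of the sensors, then asymptotically nothing is gained, in the worst case, by knowing which majority.

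Maximizing and mixing, which have the same guarantee in [7], now behave differently. For identical sensors and the best fixed weights, the largest loss of the multichart CUSUM is the logarithm of the covering number of $\mathcal P$. That of the mixture of local CUSUM statistics is the logarithm of the fractional covering number (Theorem 3). Both can exceed the optimum by an arbitrarily large amount.

We next place these results in the literature. Unnikrishnan, Veeravalli and Meyn [8] solved Lorden's problem for a pair of uncertainty classes under a stochastic boundedness condition, and Molloy and Ford [9] obtained first-order results under a weaker one. Ramdas [10] characterized first-order optimal detection for general composite iid models. Zhang, Rodosthenous and Hadjiliadis [11] proved the asymptotic optimality of the multichart CUSUM for Brownian channels with a general nonsingular correlation structure. These works do not determine the constant cost of an unknown subset. In sequential *testing* with finitely many simple hypotheses, optimality up to $o(1)$ was established by Lorden [12] and by Fellouris and Tartakovsky [13]. There, a single null distribution faces all the alternatives. Here the least favorable null depends on the alternative, and this is the source of the combinatorial structure.

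Our description of the oracle borrows from static decision theory. De Oliveira, Ishii and Lin [14] showed that, with two states, the least informative joint experiment with given marginals is their Blackwell supremum (for which see also [15]). They also showed that a robust decision is obtained by assigning each binary comparison to the source that is best at it. Lemma 1 applies their idea to the logarithmic payoff, and the statistic it produces is a growth-optimal e-variable in the sense of [16].

Section 2 formulates the problem and states the general theorem. Section 3 treats identical sensors, Section 4 analyzes the multichart and mixture rules, and Section 5 concludes. Most proofs are in the Appendix. We write $x^+=\max\{x,0\}$, and $\Lambda P$ for the measure with density $\Lambda$ with respect to $P$.

## 2 A multisensor quickest detection problem with unknown dependence

### 2.1 Problem formulation

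Let $X_t=(X_t^1,\dots,X_t^K)$, $t\ge1$, be independent vectors with coordinates in standard Borel spaces, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. For an unknown $\nu\ge0$ and an unknown member $A$ of a class $\mathcal P$ of non-empty subsets of $\{1,\dots,K\}$,
$$X_t^k\sim g_k\quad\text{if } k\in A \text{ and } t>\nu,\qquad X_t^k\sim h_k\quad\text{otherwise.}\tag{1}$$
The densities $h_k,g_k$ are known. We set $\Lambda_k(x)=g_k(x^k)/h_k(x^k)$ and assume:

**(A1)** For every $k$, the laws $h_k$ and $g_k$ are distinct and mutually absolutely continuous, and $\log\Lambda_k$ is square-integrable under $g_k$.

Let $\Pi_A$ be the set of *all* joint laws with marginals $g_k$ for $k\in A$ and $h_k$ for $k\notin A$. The observations have an unknown law $P\in\Pi_\emptyset$ up to time $\nu$ and an unknown law $Q\in\Pi_A$ afterwards. We write $\mathsf E_\nu^{P,Q}$ for the corresponding expectation, and $\mathsf E_P,\mathsf P_P$ when all observations have law $P$. For a stopping time $T\ge1$, put
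$$\mathcal J_{P,Q}[T]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathsf E_\nu^{P,Q}[(T-\nu)^+\mid\mathcal F_\nu],\qquad \mathcal J_A[T]=\sup_{P\in\Pi_\emptyset,\,Q\in\Pi_A}\mathcal J_{P,Q}[T].\tag{2}$$
The admissible rules and the performance of the oracle are
$$\mathcal C_\gamma=\Big\{T:\inf_{P\in\Pi_\emptyset}\mathsf E_P T\ge\gamma\Big\},\qquad \mathcal J_A^*(\gamma)=\inf_{T\in\mathcal C_\gamma}\mathcal J_A[T].$$

### 2.2 The oracle rule

For $u\ge0$ let $\varphi_k(u)=\mathsf E_{h_k}(\Lambda_k-u)^+$ and $\varphi_A=\max_{k\in A}\varphi_k$. Let $k_A(u)$ be the smallest index that attains this maximum at $u$. Define the *fused likelihood ratio*
$$\Lambda_A(x)=\int_0^\infty\mathbf 1\{\Lambda_{k_A(u)}(x)>u\}\,du.\tag{3}$$
The function $\varphi_A$ is convex, decreases from $1$ to $0$, and has slope $-1$ at the origin. Hence $\varphi_A(u)=\int(z-u)^+H_A(dz)$ for a unique law $H_A$ on $(0,\infty)$ with mean one. Put $G_A(dz)=zH_A(dz)$. Let $F_A$ be the law of $\log z$ under $G_A$, and let $I_A$ be its mean.

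**Lemma 1.** *Assume (A1), and let $P\in\Pi_\emptyset$ and $Q\in\Pi_A$.*

*(i) $\Lambda_A$ is a continuous function of $(\Lambda_k)_{k\in A}$ and lies between their minimum and their maximum. The law $F_A$ has finite variance.*

*(ii) $\mathsf E_P\Lambda_A=1$, $\mathsf E_Q\Lambda_A^{-1}\le1$ and $\mathsf E_Q\log\Lambda_A\ge I_A$. Equality in the last relation implies that $\log\Lambda_A$ has law $F_A$ under $Q$.*

*(iii) The minimum of the Kullback–Leibler divergence $D(Q\|P)$ over such pairs is $I_A>0$. It is attained exactly when $Q=\Lambda_AP$, and then $\Lambda_A$ has law $H_A$ under $P$.*

Our second assumption is the usual one of renewal theory:

**(A2)** $F_A$ is non-arithmetic for every $A\in\mathcal P$.

The CUSUM statistic associated with $A$, on the likelihood scale, is
$$W_t^A=\max\{W_{t-1}^A,1\}\,\Lambda_A(X_t),\qquad W_0^A=0.\tag{4}$$
Let $Z$ be a random walk with step law $F_A$, and let $\chi$ have the limiting law of its overshoot over a high level. Set
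$$\delta_A=\mathsf Ee^{-\chi},\qquad \kappa_A=\mathsf E\chi+\mathsf E\inf_{t\ge0}Z_t,\qquad \alpha_A=\lim_{t\to\infty}\mathsf E(1-W_t^A)^+,\qquad v_A=\alpha_A\delta_A,$$
where $\alpha_A$ is computed with $\Lambda_A(X_t)$ iid from $H_A$. The limit exists and is positive by Lemma 3 in the Appendix.

**Proposition 1.** *Under (A1) and (A2), for every $A\in\mathcal P$, as $\gamma\to\infty$,*
$$I_A\,\mathcal J_A^*(\gamma)=\log(v_A\gamma)+\kappa_A+o(1).\tag{5}$$

### 2.3 The screened GLR-CUSUM and the attainable losses

**Definition 1.** A real vector $(r_A)_{A\in\mathcal P}$ is *attainable* if there are rules $T_\gamma\in\mathcal C_\gamma$ such that
$$\limsup_{\gamma\to\infty}I_A\big(\mathcal J_A[T_\gamma]-\mathcal J_A^*(\gamma)\big)\le r_A\qquad\text{for every }A\in\mathcal P.$$

**Definition 2.** A law $P\in\Pi_\emptyset$ is *least favorable for $A$* if $\Lambda_AP\in\Pi_A$. Equivalently, $\mathsf E_P[\Lambda_A\mid X^k]$ equals $\Lambda_k$ for $k\in A$ and equals $1$ for $k\notin A$. A family $\mathcal M\subset\mathcal P$ is *compatible* if a single $P$ is least favorable for all its members.

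By Lemma 1(iii), $P$ is least favorable for $A$ exactly when some $Q\in\Pi_A$ is at the minimal divergence $I_A$ from it.

Given $(r_A)$ and a large $b$, put $b_A=b+r_A+\log v_A$ and $m=\lceil\sqrt b\rceil$. We say that $A$ *passes the screen* at time $t\ge m$ if, for every $k\le K$, the empirical distribution function of $\Lambda_k$ over the last $m$ observations is uniformly within $m^{-1/4}$ of the distribution function of $\Lambda_k$ under $\Pi_A$. The *screened GLR-CUSUM* is $T_b=\min_{A\in\mathcal P}T_b^A$, where
$$T_b^A=\inf\big\{t:\ W_t^A\ge e^{b_A}\text{ and $A$ passes the screen at }t,\ \text{ or }\ W_t^A\ge b\,e^{b_A}\big\}.\tag{6}$$

**Theorem 1.** *Assume (A1) and (A2). A vector $(r_A)$ is attainable if and only if*
$$\sum_{A\in\mathcal M}e^{-r_A}\le1\qquad\text{for every compatible }\mathcal M\subset\mathcal P.\tag{7}$$
*In that case it is attained by $T_b$ with a suitable $b=\log\gamma+o(1)$. Moreover,*
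$$\lim_{\gamma\to\infty}\ \inf_{T\in\mathcal C_\gamma}\ \max_{A\in\mathcal P}I_A\big(\mathcal J_A[T]-\mathcal J_A^*(\gamma)\big)=\log\max\{|\mathcal M|:\mathcal M\text{ compatible}\}.\tag{8}$$

*Remark:* The idea behind the screen is as follows. After a true change in $A$, the marginals are those of $\Pi_A$ whatever the dependence, so the screen is passed. Under $P$, the data leading up to a false alarm of $W^A$ look like a sample from $\Lambda_AP$, and they pass only if $P$ is nearly least favorable for $A$. Each $P$ therefore draws false alarms from one compatible family only, and the false alarm budget can be reused across families.

*Example: Normal streams with unknown dependence.* Let $h_k=\mathcal N(0,1)$ and $g_k=\mathcal N(\mu_k,1)$ with $\mu_k>0$, and put $\mu_A=\max_{k\in A}\mu_k$. For $u>0$, $\varphi_k(u)$ is strictly increasing in $\mu_k$. Thus $\Lambda_A$ is the likelihood ratio of a strongest sensor in $A$, and $I_A=\mu_A^2/2$.

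**Proposition 2.** *In this example, the first condition below is sufficient for $\mathcal M$ to be compatible and the second is necessary:*
$$\max_j\sum_{A\in\mathcal M:\,j\in A}\frac{\mu_j^2}{\mu_A^2}\le1,\qquad\qquad \max_j\sum_{A\in\mathcal M:\,j\in A}\frac{e^{\mu_j^2}-1}{e^{\mu_A^2}-1}\le1.$$

For instance, let $\mathcal P=\{\{1,2\},\{2,3\}\}$ and $\mu_1=\mu_3=1$. The limit (8) is $\log2$ if $\mu_2\le0.70$, and it is $0$ if $0.79\le\mu_2<1$. A sensor that has no effect on the expansion (5) for either oracle can thus remove the entire loss.

## 3 The case of identical sensors

Suppose now that $h_k=h$ and $g_k=g$ for all $k$. Then $\Lambda_A=\Lambda_{\min A}$, and the constants $I,\delta,\kappa,\alpha,v$ are those of a single sensor. Condition (A2) says that $\log(g/h)$ is non-arithmetic. The statistics in (6) are just the $K$ local CUSUM statistics $W^k$.

The *matching number* $\operatorname{mat}(\mathcal P)$ is the largest number of pairwise disjoint members of $\mathcal P$.

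**Theorem 2.** *For identical sensors satisfying (A1) and (A2), a family is compatible if and only if its members are pairwise disjoint. Consequently, $(r_A)$ is attainable if and only if $\sum_{A\in\mathcal M}e^{-r_A}\le1$ for every pairwise disjoint $\mathcal M\subset\mathcal P$, and*
$$\lim_{\gamma\to\infty}\ \inf_{T\in\mathcal C_\gamma}\ \max_{A\in\mathcal P}\big(\mathcal J_A[T]-\mathcal J_A^*(\gamma)\big)=\frac{\log\operatorname{mat}(\mathcal P)}{I}.$$

*Proof.* Suppose the members of $\mathcal M$ are disjoint. Let the sensors in each member share one observation from $h$, and let these observations and those of the remaining sensors be independent. This law is least favorable for every member.

Conversely, let $P$ be least favorable for $A$, and let $j\in A$. Then $\mathsf E_P[\Lambda_A\mid X^j]=\Lambda_j$, while $\Lambda_A$ and $\Lambda_j$ have the same law. The equality case of Jensen's inequality for the square root gives $\Lambda_A=\Lambda_j$ almost surely. If $P$ is also least favorable for a set $B$ that contains $j$, then $\Lambda_AP=\Lambda_BP$ lies in $\Pi_A\cap\Pi_B$, which forces $A=B$. The remaining assertions follow from Theorem 1. ∎

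*Remark:* When $\mathcal P$ consists of all non-empty subsets, $r_A=\log(K/|A|)$ is attainable. No coordinate can be lowered without raising another, since $A$ together with the singletons outside it gives equality in (7).

*Remark:* If the joint laws are known and satisfy the conditions of Lemma 4 in the Appendix, then the Kraft inequality runs over all of $\mathcal P$, and some subset incurs a loss of at least $\log|\mathcal P|$. The constants $C_k(p)$ computed for the multichart CUSUM in Section 4 of [7] meet that inequality with equality. The smaller loss in Theorem 2 does not mean a smaller delay, since our oracle also has to guard against the dependence.

## 4 Multichart and mixture CUSUM

We continue with identical sensors. Fix weights $p_k\ge0$ that sum to one and do not depend on $\gamma$, such that every $A\in\mathcal P$ contains a sensor of positive weight. The rules $S$ and $\tilde S$ of [7], built on the singletons, use only the marginals:
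$$S_b=\inf\Big\{t:\max_kp_kW_t^k\ge e^b\Big\},\qquad \tilde S_b=\inf\Big\{t:\sum_kp_kW_t^k\ge e^b\Big\}.\tag{9}$$
The *covering number* $\operatorname{cov}(\mathcal P)$ is the smallest size of a set of sensors that meets every member of $\mathcal P$. The *fractional covering number* $\operatorname{cov}^*(\mathcal P)$ is the minimum of $\sum_kx_k$ over $x\ge0$ with $\sum_{k\in A}x_k\ge1$ for all $A\in\mathcal P$. One always has $\operatorname{mat}\le\operatorname{cov}^*\le\operatorname{cov}$.

**Theorem 3.** *For identical sensors satisfying (A1) and (A2), and weights as above, both $\inf_{P\in\Pi_\emptyset}\mathsf E_PS_b$ and $\inf_{P\in\Pi_\emptyset}\mathsf E_P\tilde S_b$ are asymptotic to $e^b/v$. With the resulting calibration $b=\log(v\gamma)+o(1)$, for every $A\in\mathcal P$,*
$$I\big(\mathcal J_A[S_b]-\mathcal J_A^*(\gamma)\big)\to-\log\max_{k\in A}p_k,\qquad I\big(\mathcal J_A[\tilde S_b]-\mathcal J_A^*(\gamma)\big)\to-\log\sum_{k\in A}p_k.$$
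*The largest loss over $\mathcal P$, minimized over the weights, is $\log\operatorname{cov}(\mathcal P)$ for $S$ and $\log\operatorname{cov}^*(\mathcal P)$ for $\tilde S$.*

Thus the best mixture attains the minimax loss exactly when $\operatorname{cov}^*=\operatorname{mat}$, and the best multichart rule does so exactly when $\operatorname{cov}=\operatorname{mat}$. The table lists the exponential of the largest loss for three classes.

| Affected subset | Screened GLR | Mixture | Multichart |
|---|---|---|---|
| $L$ consecutive sensors on a line | $\lfloor K/L\rfloor$ | $\lfloor K/L\rfloor$ | $\lfloor K/L\rfloor$ |
| any $L$ sensors | $\lfloor K/L\rfloor$ | $K/L$ | $K-L+1$ |
| a row and a column of an $n\times n$ grid | $1$ | $n^2/(2n-1)$ | $n$ |

In the first line, every $L$-th sensor forms a cover. In the other two, uniform weights are optimal for the mixture by symmetry. In the last, a cover must meet all rows or all columns.

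## 5 Conclusions

Under (A1) and (A2), we determined up to a vanishing term the cost of not knowing the affected subset when only the marginal distributions are specified. For identical sensors, only disjoint candidates compete for the false alarm budget. The best rule, the best mixture of local statistics and the best multichart rule then correspond to the matching, fractional covering and covering numbers.

The results are asymptotic in $\gamma$ for fixed $K$, and the window and tolerance of the screen were chosen for the proof, without tuning for moderate $\gamma$. We have not treated dependence that varies over time.

## Appendix

We use three classical facts.

- Lorden's inequality [17]: a random walk with steps $\xi$ of mean $\mu>0$ needs on average at most $(x+\mathsf E\xi^2/\mu)/\mu$ steps to rise by $x\ge0$.
- The renewal theorem [18]: for a non-arithmetic step law with finite positive mean, the overshoot over $x$ converges in law, as $x\to\infty$, to a variable $\chi$ with a continuous distribution.
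- The DKW inequality [19]: an empirical distribution function based on $m$ iid observations deviates from the true one by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

A *tail bound* is a bounded non-increasing function $\Psi\geq 0$ with $\int_0^\infty x\Psi(x)\,dx<\infty$. By (A1), $\Psi_0(x)=\sum_k\mathsf P_{g_k}(\log\Lambda_k>x)$ is a tail bound.

### Proof of Lemma 1

The first assertion of (i) is immediate from (3).

For all but countably many $u$, the functions $\varphi_k$ and $\varphi_A$ are all differentiable at $u$. At such a point $\varphi_{k_A(u)}$ touches $\varphi_A$ from below, so the two have the same value and derivative. The probabilities of $\{\Lambda_k>u\}$ under $h_k$ and $g_k$ are $-\varphi_k'(u)$ and $\varphi_k(u)-u\varphi_k'(u)$. Hence the event $E_u=\{\Lambda_{k_A(u)}>u\}$ satisfies
$$P(E_u)=H_A(u,\infty),\qquad Q(E_u)=G_A(u,\infty).$$
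It follows that $\mathsf E_P\Lambda_A=1$ and $F_A(x,\infty)\le\Psi_0(x)$. Since also $\int e^{-x}dF_A=1$, the variance of $F_A$ is finite.

From $(z-\Lambda_A)^+\le\int_0^z\mathbf 1_{E_u^c}\,du$ we obtain
$$\mathsf E_P(z-\Lambda_A)^+\le\int(z-u)^+H_A(du),\qquad \mathsf E_Q(z-\Lambda_A)^+\le\int(z-u)^+G_A(du).\tag{10}$$
The inequalities in (ii) follow from the second of these and the identities
$$\frac1x=2\int_0^\infty\frac{(z-x)^+}{z^3}\,dz,\qquad -\log x=\int_0^\infty\frac{(z-x)^+-(z-1)^+}{z^2}\,dz.$$
If $\mathsf E_Q\log\Lambda_A=I_A$, the second inequality in (10) is an equality for all $z$, so $\Lambda_A$ has law $G_A$ under $Q$.

For (iii), note that
$$D(Q\|P)=D(Q\|\Lambda_AP)+\mathsf E_Q\log\Lambda_A\ge I_A,$$
with equality only if $Q=\Lambda_AP$. Conversely, if $Q=\Lambda_AP$, then $\mathsf E_P[\Lambda_A\mid X^k]=\Lambda_k$ for $k\in A$, and Jensen's inequality gives $\mathsf E_P(\Lambda_A-z)^+\ge\varphi_A(z)$. The reverse inequality follows from (10) and $\mathsf E_P\Lambda_A=1$. So $\Lambda_A$ has law $H_A$ under $P$, and $D(Q\|P)=I_A$.

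It remains to find one such pair. Since $\varphi_k\le\varphi_A$ for $k\in A$, Strassen's theorem on the convex order [20] gives a coupling of $X^k\sim h_k$ and $U\sim H_A$ with $\mathsf E[U\mid X^k]=\Lambda_k$. Glue these couplings along $U$, and let the sensors outside $A$ be independent of everything else. Let $P$ be the law of $X$ and $Q=\mathsf E[U\mid X]\,P$. Then $Q\in\Pi_A$, and $D(Q\|P)\le\mathsf E[U\log U]=I_A$ by Jensen's inequality. Finally, $I_A>0$ because $Q\ne P$. ∎

### Three auxiliary lemmas

The first lemma is a version, for sequences of laws, of the nonlinear renewal argument of Lai and Siegmund [21]. For a process $M$, let $\sigma(x)=\inf\{t\ge1:M_t\ge x\}$, and call $M_{\sigma(x)}-x$ its overshoot over $x$.

**Lemma 2.** *Let $b_n\to\infty$. For each $n$, let $Z$ be a random walk with step law $F_n$ with respect to some filtration, and let $M$ be adapted; their dependence on $n$ is suppressed. Suppose that $F_n$ converges weakly to a non-arithmetic law $F$ with finite positive mean. Define $\chi,\delta,\kappa$ from $F$ as in Section 2.2.*

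*(i) Suppose that the overshoots of $M$ are tight in $n$ and $x\ge0$. Suppose also that, for fixed $y>0$ and $t\ge1$ and with $\sigma=\sigma(b_n-y)$,*
$$(M_{\sigma+t}-M_\sigma)-(Z_{\sigma+t}-Z_\sigma)\to0\quad\text{in probability.}\tag{11}$$
*Then the overshoot $\chi_n$ over $b_n$ converges in law to $\chi$.*

*(ii) Suppose that $M_{t+1}=\bar M_t+\xi_{t+1}$, where $\bar M$ is adapted, $\bar M_0=0$ and $M_t^+\le\bar M_t\le M_t^++1$. Suppose that, given the past, $e^{-\xi_{t+1}/2}$ has mean at most $\theta<1$ and $\xi_{t+1}$ exceeds $z$ with probability at most $\Psi(z)$, for a tail bound $\Psi$. Then the overshoots over all $x\ge0$ are stochastically dominated by an integrable variable that depends only on $\theta$ and $\Psi$.*

*(iii) Suppose that $F_n(z,\infty)\le\Psi(z)$ for a tail bound $\Psi$, that $\int e^{-z}dF_n\le1$, and that $M_t=Z_t-\min_{0\le s<t}Z_s$. Then $\mathsf Ee^{-\chi_n}\to\delta$ and $\mu_n\mathsf E\sigma(b_n)-b_n\to\kappa$, where $\mu_n$ is the mean of $F_n$.*

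*Proof.* (i) Fix $y$. Along a subsequence, the overshoot over $b_n-y$ converges in law to some $\zeta$. By (11), the sequence $(M_{\sigma+t}-b_n)_{t\ge0}$ then converges in law to $(\zeta-y+Z'_t)_{t\ge0}$, where $Z'$ is an $F$-walk independent of $\zeta$. The first non-negative term of a sequence is a continuous functional wherever that term is positive. As $y\to\infty$, the first non-negative term of the limiting sequence converges in law to $\chi$, by the renewal theorem. This convergence is uniform over the possible laws of $\zeta$, which form a tight family. Since $\mathsf P(\chi=0)=0$, the claim follows.

(ii) If $\bar M$ is in a given unit interval, it is there again $t$ steps later only if the intervening $\xi$'s sum to at most $1$. This has conditional probability at most $e^{1/2}\theta^t$. The expected number of visits to the interval is therefore at most $e^{1/2}/(1-\theta)$. Before the passage over $x$ we have $\bar M\le x+1$. Decomposing according to the last position of $\bar M$, the overshoot exceeds $z$ with probability at most
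$$\frac{e^{1/2}}{1-\theta}\sum_{i\ge0}\Psi(z+i-1),$$
which is integrable over $z\ge0$.

(iii) By uniform integrability, $\int e^{-z/2}dF_n\to\int e^{-z/2}dF$. The limit is less than one, because $\int e^{-z}dF\le1$ and $F$ is not concentrated at $0$. So (ii) applies for large $n$ with $\bar M=M^+$. Condition (11) holds because a reflection within $t$ steps of $\sigma$ has vanishing probability. Hence $\chi_n\to\chi$ in law, with convergence of means. Wald's identity gives
$$\mu_n\mathsf E\sigma(b_n)=b_n+\mathsf E\chi_n+\mathsf E\min_{s<\sigma(b_n)}Z_s.$$
We have $\mathsf P(Z_s\le0)\le\theta^s$ and $\mathsf P(\inf_sZ_s\le-z)\le e^{-z}$, and $\sigma(b_n)\to\infty$ in probability. Thus the last term converges to $\mathsf E\inf_sZ'_s$. ∎

The next lemma collects properties of one CUSUM statistic. The representation in (i) and the inequality (13) are due to Moustakides [3]. We prove (13) because the laws $H_A$ may have atoms.

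**Lemma 3.** *Let $\Lambda>0$ with $\mathsf E_P\Lambda=1$, and put $Q=\Lambda P$ and $\theta=\mathsf E_P\sqrt\Lambda$. Define $W$ from $\Lambda$ as in (4), and set $V_t=\max\{W_t,1\}$ and $a_t=(1-W_t)^+$. Let $\mathsf E_PT<\infty$ and $N=\mathsf E_P\sum_{0\le s<T}a_s$.*

*(i) For $\mathcal F_T$-measurable $\xi\ge0$,*
$$\mathsf E_P[W_T\xi]=\sum_{s\ge0}\mathsf E_s^{P,Q}[a_s\xi;\,s<T<\infty],\qquad \mathsf E_P\sum_{t<T}V_t=\sum_{s\ge0}\mathsf E_s^{P,Q}[a_s(T-s)^+].$$

*(ii) For every $j\ge1$,*
$$(1-\theta)\,\mathsf E_P\sum_{t<T}\sqrt{V_t}\ \le\ N\ \le\ j+\mathsf E_P[a_j]\,\mathsf E_PT.$$
*Moreover, $\mathsf E_Pa_j$ decreases to a limit $\alpha\ge1-\theta$.*

*(iii) Let $Q\ne P$ and $b>0$. Let $\tau_b=\inf\{t:W_t\ge e^b\}$ and $\chi_b=\log W_{\tau_b}-b$. Then*
$$\mathsf E_P\tau_b\le\frac{e^b}{\alpha\,\mathsf E_Qe^{-\chi_b}},\tag{12}$$
*and if $\mathsf E_PT\ge\mathsf E_P\tau_b$, then*
$$\mathsf E_P\sum_{t<T}V_t\ge N\,\mathsf E_Q\tau_b.\tag{13}$$

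*Proof.* (i) Since $V_t=W_t+a_t$, we have $W_t=\sum_{s<t}a_s\prod_{s<i\le t}\Lambda(X_i)$, and $V_t$ is the same sum over $s\le t$. Change the measure term by term.

(ii) We have $\sqrt{V_t}\le\sqrt{W_t}+a_t$ and $\mathsf E_P[\sqrt{W_{t+1}}\mid\mathcal F_t]=\theta\sqrt{V_t}$. Summing over $t<T$ gives the first inequality for bounded $T$, and monotone convergence gives it in general.

For $s\ge j$, $a_s$ is at most its value for the recursion restarted at time $s-j$. That value has the law of $a_j$ and is independent of $\{T>s-j\}$. This gives the second inequality and the monotonicity of $\mathsf E_Pa_j$. Taking $T$ deterministic and large gives $\alpha\ge1-\theta$.

(iii) On $\{a_s>0\}$ the recursion starts afresh at time $s$. So (i), with $\xi=1/W_{\tau_b}$, yields
$$1=e^{-b}\,\mathsf E_Q[e^{-\chi_b}]\sum_s\mathsf E_P[a_s;\tau_b>s].$$
Both $a_s$ and $\mathbf 1\{\tau_b>s\}$ are non-increasing functions of the independent variables $\Lambda(X_i)$. By Harris's inequality [22] they are non-negatively correlated, and (12) follows.

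For (13), put $B=e^b$. Let $n(w)$ and $d(w)$ be the expected times, under $P$ and $Q$, for the recursion started at $W_0=w$ to reach $[B,\infty)$. They are finite and non-increasing, constant on $[0,1]$, at least $1$ below $B$, and zero on $[B,\infty)$. Let $\lambda=B\,d(B-)/n(B-)$.

Run the recursion from $w$ and from $w'$ on the same data, where $1\le w<w'\le B$. Let $E$ be the event that the second run stops strictly earlier. At that moment, the product $R$ of all the likelihood ratios lies in $[B/w',B/w)$, and the state $Y$ of the first run lies in $[Bw/w',B)$. By the Markov property,
$$n(w)-n(w')=\mathsf E_P[n(Y);E],\qquad d(w)-d(w')=\mathsf E_P[R\,d(Y);E].$$
On $E$, the ratio $wR\,d(Y)/(\lambda n(Y))$ tends to $1$ uniformly as $w'/w\to1$. Summing over ever finer partitions of $[w,w']$ gives
$$w\,(d(w)-d(w'))\le\lambda\,(n(w)-n(w'))\le w'\,(d(w)-d(w')).$$
Consequently, for all $w\ge0$,
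$$\Phi(w):=\lambda n(w)-w\,d(w)=\max_{u\ge0}\{\lambda n(u)-w\,d(u)\}.$$
So $\Phi$ is non-negative, bounded, continuous and non-increasing.

For $1\le w<B$, conditioning on the first step gives $\mathsf E_P\Phi(w\Lambda)=\Phi(w)+w-\lambda$. This extends to $w=B$ by continuity. It holds with "$\le$" for $w>B$, where the left side is non-increasing and the right side increases. Also, $\Phi(V_t)=\Phi(W_t)-d(1)a_t$. Summing up to $T$,
$$0\le\mathsf E_P\Phi(W_T)\le\lambda n(1)+\mathsf E_P\sum_{t<T}V_t-\lambda\mathsf E_PT-d(1)N,$$
which implies (13). ∎

The last lemma is the lower bound for a single pre-change law.

**Lemma 4.** *Let $P,Q_1,\dots,Q_n$ be distinct and mutually absolutely continuous. Suppose that $\log(dQ_i/dP)$ is square-integrable and non-arithmetic under $Q_i$, with constants $I_i,v_i,\kappa_i$ as in Section 2.2. Suppose that, along a sequence $\gamma\to\infty$, there are rules $T=T_\gamma$ with $\mathsf E_PT\ge\gamma$ and*
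$$I_i\,\mathcal J_{P,Q_i}[T]\le\log(v_i\gamma)+\kappa_i+r_i+o(1),\qquad 1\le i\le n.$$
*Then $\sum_ie^{-r_i}\le1$.*

*Proof.* A finite Lorden delay implies that, from almost every history, $T$ stops within a fixed number of steps with $Q_1$-probability at least $1/2$. By absolute continuity, the corresponding $P$-probability is bounded below, so $\mathsf E_PT<\infty$. Increasing $\gamma$, we may assume that $\mathsf E_PT=\gamma$.

Fix $i$, drop it from the notation where possible, and apply Lemma 3 to $\Lambda=dQ_i/dP$. By part (ii), $(1-\theta)\gamma\le N\le\gamma$. Define a probability $\mathbb Q_i$ on pairs consisting of a time $s$ and a path by
$$\mathbb E_i[\xi]=\frac1N\sum_s\mathsf E_s^{P,Q_i}[a_s\,\xi(s,\cdot);\,T>s].$$
Under $\mathbb Q_i$, we have $V_s=1$, and the observations after $s$ are iid with law $Q_i$. Write $J=\mathcal J_{P,Q_i}[T]$. By Lemma 3(i), $\mathbb Q_i$ has density $W_T/N$ with respect to $\mathsf P_P$ on $\mathcal F_T$, and
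$$\frac1N\,\mathsf E_P\sum_{t<T}V_t=\mathbb E_i[T-s]\le J,\qquad \mathbb E_i\Big[\frac\gamma{W_T}\Big]=\frac\gamma N\le\frac1{1-\theta}.\tag{14}$$

*Step 1: attributing the alarm.* Choose a bounded vector-valued function $f$ whose means under $Q_1,\dots,Q_n$ are distinct. Let $l=\lfloor\varepsilon\log\gamma\rfloor$, where $\varepsilon>0$ satisfies $\varepsilon\,\mathsf E_{Q_j}|\log(dQ_j/dP)|<1/2$ for all $j$. Let $B_i$ be the event that $T\ge l$ and that the average of $f$ over the last $l$ observations up to $T$ is strictly closer to its $Q_i$-mean than to the other means. These events are disjoint.

By (14), under $\mathbb Q_i$ both $(T-s)/\log\gamma$ and $\gamma/W_T$ are tight. Since $\log W_T\le\sum_{s<t\le T}|\log\Lambda(X_t)|$, it follows that $T-s\ge l$ with probability tending to one. By the strong law, for any fixed $C$ the centered partial sums of $f(X_{s+t})$ are $o(\log\gamma)$ in probability, uniformly over $t\le C\log\gamma$. Hence $\mathbb Q_i(B_i)\to1$.

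Put $\pi_i=\mathsf P_P(B_i)$. These numbers are positive for large $\gamma$ and sum to at most one. Pass to a subsequence along which they converge.

*Step 2: discarding the other alarms.* Fix $\eta\in(0,1)$. Let $T'=T$ on $B_i$, and otherwise let
$$T'=\inf\{t\ge T:\ W_t\le1\ \text{ or }\ W_t\ge\gamma/\eta\}.$$
Call this cycle successful if $B_i$ occurs or $W_{T'}\ge\gamma/\eta$. Between $T$ and $T'$ the process $W$ is a $P$-martingale, and $\mathsf E_PW_T=N\le\gamma$. So the success probability $\pi'$ satisfies $\pi_i\le\pi'\le\pi_i+\eta$.

A change of measure and Lorden's inequality give, for a constant $C$,
$$\frac1N\,\mathsf E_P\sum_{T\le t<T'}V_t=\mathbb E_i[T'-T]\le\frac1{I_i}\,\mathbb E_i\Big[\log^+\frac{\gamma}{\eta W_T}+C;\ B_i^c\Big]\to0.\tag{15}$$
The convergence follows from $\log^+x\le\sqrt x$, the Cauchy–Schwarz inequality, (14) and Step 1.

Repeat the cycle on fresh observations until the first success, and let $T''$ be the total time. An unsuccessful cycle ends with $V=1$. Hence the overall statistics $V_t$ and $a_t$ agree with those computed within each cycle, except for $a_t$ at the first instant of a cycle. By Wald's identity, (14) and (15),
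$$\frac{\gamma}{\pi_i+\eta}\le\mathsf E_PT''<\infty,\qquad \mathsf E_P\sum_{t<T''}V_t\le\frac{N(J+o(1))}{\pi'},\qquad \mathsf E_P\sum_{t<T''}a_t\ge\frac{N-1}{\pi'}.$$

Take $b=\log(v_i\gamma)-\log(\pi_i+\eta)-\eta$. By (12) and Lemma 2(iii), $\mathsf E_P\tau_b\le\mathsf E_PT''$ for large $\gamma$. Then (13), applied to $T''$, gives
$$I_iJ+o(1)\ge(1-1/N)\,I_i\,\mathsf E_{Q_i}\tau_b=b+\kappa_i+o(1).$$
Therefore $e^{-r_i}\le e^\eta(\lim\pi_i+\eta)$. Let $\eta\to0$ and sum over $i$. ∎

### Proof of Proposition 1 and Theorem 1

We will show that, as $b\to\infty$,
$$I_A\,\mathcal J_A[T_b]\le b_A+\kappa_A+o(1),\tag{16}$$
and that (7) implies
$$\inf_{P\in\Pi_\emptyset}\mathsf E_PT_b\ge e^b(1-o(1)).\tag{17}$$

These two bounds suffice. With $\mathcal P=\{A\}$ and $r_A=0$ they give the upper bound in (5). Lemma 4, with $n=1$ and a least favorable pair, gives the lower bound. Given (5), they show that $T_b$ attains every vector that satisfies (7). Conversely, if $P$ is least favorable for all $A\in\mathcal M$, the laws $\Lambda_AP\in\Pi_A$ are distinct, and Lemma 4 gives (7). Since Lemma 4 holds along arbitrary sequences, (8) follows by considering constant vectors.

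*Compactness.* The marginals are fixed, so every sequence in $\Pi_A$ (with $A$ possibly empty) has a subsequence along which the law of $(\Lambda_1,\dots,\Lambda_K)$ converges weakly on $(0,\infty)^K$. We realize the limit by a member of $\Pi_A$ as follows. Given the vector of likelihood ratios, draw each $X^k$ independently from its conditional law given $\Lambda_k$, which is the same under $h_k$ and $g_k$. For $P\in\Pi_\emptyset$ built in this way, $\mathsf E_P[\Lambda_A\mid X^k]=\mathsf E_P[\Lambda_A\mid\Lambda_k]$. Such a $P$ is therefore least favorable for $A$ as soon as every $\Lambda_k$ has its $\Pi_A$-law under $\Lambda_AP$.

By Lemma 1, the law of $\log\Lambda_A$ satisfies the two bounds required in Lemma 2(iii), with $\Psi=\Psi_0$. This holds under every $Q\in\Pi_A$, and under $\Lambda_AP$ for every $P\in\Pi_\emptyset$. In particular, $(\log\Lambda_A)^2$ is uniformly integrable over all these laws.

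*Proof of (16).* Let $\tau$ be the time that $W^A$, started afresh, needs to reach $e^{b_A}$. We first claim that
$$\sup_{Q\in\Pi_A}I_A\,\mathsf E_Q\tau\le b_A+\kappa_A+o(1).\tag{18}$$
It is enough to consider $b\to\infty$ along with a sequence $Q_n$ that converges in the above sense. If the limiting mean of $\log\Lambda_A$ exceeds $I_A$, then (18) follows from Lorden's inequality. Otherwise the limiting law is $F_A$, by Lemma 1(ii). Then (18) follows from Lemma 2(iii), because all the means are at least $I_A$.

Now condition on a history with $T_b>\nu$. If $W_\nu^A\ge e^{b/2}$, the level $be^{b_A}$ is reached in expected time at most $(b/2+O(\log b))/I_A$, which is smaller than required.

Otherwise, let $\nu+\tau'$ be the first time after $\nu$ at which $W^A\ge e^{b_A}$. Then $\tau'\le\tau$, where $\tau$ is computed from the post-change data. Markov's inequality, applied to a sum of $m$ terms $|\log\Lambda_A|$, gives $\mathsf P(\tau'<m)=O(m/b)$. Also $\mathsf P(\tau>b^2)=O(1/b)$. By the DKW inequality, $A$ fails the screen at time $\nu+\tau'$ with probability at most
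$$O(m/b)+O(1/b)+2Kb^2e^{-2\sqrt m}=O(b^{-1/2}).$$
After a failure, the level $be^{b_A}$ is reached in expected additional time $O(\log b)$. All these bounds are uniform in $Q$ and in the history, so (18) gives (16).

*Proof of (17).* Let $b\to\infty$ along with a sequence $P_n\in\Pi_\emptyset$ that converges to $P$ in the above sense. Write $T=T_b$; we may assume that $\mathsf E_{P_n}T<\infty$. Let $\mathcal M$ consist of the sets in $\mathcal P$ for which $P$ is least favorable. This family is compatible, and it may be empty.

Let $q_A$ be the supremum, over $s$ and over histories with $T>s$ and $a_s^A>0$, of
$$\mathsf E_s^{P_n,\Lambda_AP_n}\big[1/W^A_{T_b^A};\ T_b^A<\infty\ \big|\ \mathcal F_s\big].$$
Clearly $q_A\le e^{-b_A}$. Apply Lemma 3(i) with $\xi=\mathbf 1\{T=T_b^A\}/W_T^A$, then apply Lemma 3(ii), and sum over $A$. For every $j\ge1$ this gives
$$1\le\sum_{A\in\mathcal P}q_A\big(j+\mathsf E_{P_n}[a_j^A]\,\mathsf E_{P_n}T\big).\tag{19}$$
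By continuity, $\mathsf E_{P_n}a_j^A\to\mathsf E_Pa_j^A$. Since $\Lambda_A\le\sum_k\Lambda_k$ is uniformly integrable, the law of $(\Lambda_1,\dots,\Lambda_K)$ under $\Lambda_AP_n$ converges to its law under $\Lambda_AP$. There are three cases.

(a) *$A\in\mathcal M$.* After time $s$, the process $1/W^A$ is a supermartingale, and $T_b^A$ does not precede its first passage below $e^{-b_A}$. The limiting step law of $\log W^A$ is $F_A$. Optional stopping and Lemma 2(iii) give $q_A\le e^{-b_A}(\delta_A+o(1))$.

(b) *$\Lambda_A=1$ almost surely under $P$.* Then $\mathsf E_{P_n}a_j^A\to0$.

(c) *Neither of the above.* The mean of $\log\Lambda_A$ under $\Lambda_AP_n$ has a positive limit. By the Markov and Lorden inequalities, as above, $m\le T_b^A-s\le b^2$ with probability tending to one. Since $A\notin\mathcal M$, there are $k$ and $\varepsilon>0$ such that, for large $n$, the distribution function of $\Lambda_k$ under $\Lambda_AP_n$ is at uniform distance more than $2\varepsilon$ from the one the screen expects. The probability that $A$ passes the screen at some time in $[s+m,s+b^2]$ is then at most $2b^2e^{-2m\varepsilon^2}\to0$. An alarm raised without passing the screen has $W^A\ge be^{b_A}$. Hence $q_A=o(e^{-b_A})$.

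Since $e^{b-b_A}\delta_A=e^{-r_A}/\alpha_A$, inequality (19) becomes
$$1-o(1)\le e^{-b}\,\mathsf E_{P_n}T\,\Big(\sum_{A\in\mathcal M}e^{-r_A}\frac{\mathsf E_Pa_j^A}{\alpha_A}+o(1)\Big).$$
For $A\in\mathcal M$, Lemma 1(iii) shows that $\mathsf E_Pa_j^A\to\alpha_A$ as $j\to\infty$. Together with (7), this proves (17). ∎

### Proof of Proposition 2

Assume the first condition. Take independent standard normal variables $\xi_A$, $A\in\mathcal M$. Let $X^j$ be $\sum_{A\in\mathcal M:\,j\in A}(\mu_j/\mu_A)\xi_A$ plus independent normal noise that brings its variance to one. The condition forces a strongest sensor of $A$ to belong to no other member of $\mathcal M$, so that sensor observes $\xi_A$. Weighting by $\Lambda_A$ shifts $\xi_A$ by $\mu_A$. This shifts $X^j$ by $\mu_j$ for $j\in A$ and leaves the other marginals unchanged. Hence $\mathcal M$ is compatible.

Conversely, let $P$ be least favorable for all members of $\mathcal M$, and let $A\ne B$ be two of them. Conditioning on the sensor that defines $\Lambda_B$ shows that $\mathsf E_P[\Lambda_A\Lambda_B]$ is either $1$ or $\mathsf E_P\Lambda_B^2$. By symmetry, it is either $1$ or $\mathsf E_P\Lambda_A^2$. If it were not $1$, we would have $\mathsf E_P(\Lambda_A-\Lambda_B)^2=0$, and hence $A=B$.

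The variables $\Lambda_A-1$ are therefore orthogonal, with squared norms $e^{\mu_A^2}-1$. For $j\in A$, the inner product of $\Lambda_A-1$ with $\Lambda_j-1$ is $e^{\mu_j^2}-1$. Bessel's inequality for $\Lambda_j-1$ is the second condition. ∎

### Proof of Theorem 3

Let $Z_t^k=\sum_{i\le t}\log\Lambda_k(X_i)$ and $\theta=\mathsf E_h\sqrt{g/h}<1$. Write $p_A=\max_{k\in A}p_k$ when discussing $S_b$, and $p_A=\sum_{k\in A}p_k$ when discussing $\tilde S_b$. We first show that, for each of the two rules,
$$I\,\mathcal J_A=b-\log p_A+\kappa+o(1).\tag{20}$$

*Lower bound in (20).* Take $\nu=0$. Let the sensors in $A$ share one observation, and let the others be independent of it. For $k\notin A$, $W^k$ is a submartingale with $\mathsf EW_t^k\le t$. So all these statistics stay below $e^{b/2}$ up to time $b^3$, except on an event of probability at most $Kb^3e^{-b/2}$.

Off this event, neither rule stops before $\min\{\tau,b^3\}$, where $\tau$ is the time at which the common statistic of $A$ reaches $(e^b-e^{b/2})/p_A$. The time $\tau$ is independent of that event, and $\mathsf E(\tau-\lfloor b^3\rfloor)^+\le\mathsf P(\tau>\lfloor b^3\rfloor)\,\mathsf E\tau=O(1/b)$. Lemma 2(iii) gives the bound.

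*Upper bound in (20).* For $S_b$, use a sensor of largest weight in $A$ and Lemma 2(iii).

For $\tilde S_b$, keep only the sensors of $A$ with positive weight, and put $\bar p_k=p_k/p_A$. By monotonicity in the starting values, $\mathcal J_A[\tilde S_b]\le\sup_{Q\in\Pi_A}\mathsf E_Q\sigma$, where $\sigma$ is the passage time of $M_t=\log\sum_k\bar p_kW_t^k$ over $b-\log p_A$.

Let $\bar M_t=\log\sum_k\bar p_kV_t^k$. Then $M_{t+1}-\bar M_t$ is the logarithm of a convex combination of the $\Lambda_k(X_{t+1})$ with $\mathcal F_t$-measurable coefficients. By the convexity of $x^{-1/2}$, Lemma 2(ii) applies with $\theta$ and $\Psi_0$.

Let $\chi'$ be the overshoot at $\sigma$, and let $\Delta=M_\sigma-\sum_k\bar p_k\log W_\sigma^k\ge0$. Wald's identity gives
$$I\,\mathsf E\sigma=b-\log p_A+\mathsf E\chi'-\mathsf E\Delta+\sum_k\bar p_k\,\mathsf E\min_{t<\sigma}Z_t^k.$$
Let $b\to\infty$ along with a sequence $Q_n\in\Pi_A$. Each $Z^k$ has a fixed law, so $\sigma/b\to1/I$ in probability, and the last sum tends to $\mathsf E\inf_tZ_t^k$. Pass to a subsequence along which the variances of all the differences $\log\Lambda_j-\log\Lambda_k$ converge.

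If all these limits are zero, then (11) holds with any $Z^k$. Hence $\mathsf E\chi'\to\mathsf E\chi$, and the bound follows.

If one limit is positive, Donsker's theorem for triangular arrays applies to the corresponding $Z^j-Z^k$. Its Lindeberg condition holds because the marginals are fixed. Together with $\sigma/b\to1/I$, it shows that $|Z_\sigma^j-Z_\sigma^k|\to\infty$ in probability. With $\bar p=\min_k\bar p_k$ we have
$$\Delta\ge\bar p\,|\log W_\sigma^j-\log W_\sigma^k|+\log\bar p.$$
Each $\log W^k_\sigma-Z^k_\sigma$ is tight, so $\mathsf E\Delta\to\infty$, while $\mathsf E\chi'$ stays bounded. This proves (20).

*False alarms.* Since $\tilde S_b\le S_b$, it suffices to bound $\inf_P\mathsf E_PS_b$ from above and $\inf_P\mathsf E_P\tilde S_b$ from below.

For the upper bound, let $P$ be the product law. Suppose that $\mathsf E_PS_b\ge e^{b+\varepsilon}/v$ along a sequence, for some $\varepsilon>0$. By Lemma 2(iii), the hypothesis of Lemma 4 then holds for the alternatives $\Lambda_kP$ with $p_k>0$, with $r_k=-\log p_k-\varepsilon$. This yields $e^\varepsilon\le1$, a contradiction.

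For the lower bound, write $T=\tilde S_b$ and $R_t=\sum_jp_jW_t^j$. Let $b\to\infty$ along with a sequence $P_n\in\Pi_\emptyset$. We may assume that all the numbers $\theta_{jk}=\mathsf E_{P_n}\sqrt{\Lambda_j\Lambda_k}\le1$ converge. Fix $w>1$ and a sensor $k$ with $p_k>0$. We claim that, when the observations have law $\Lambda_kP_n$,
$$\mathsf E[e^b/R_T]\to\delta\quad\text{uniformly over starting values }(V_0^j)_j\in[1,w]^K.\tag{21}$$

Under this law $X^k$ has density $g$, and $D^j_{u,t}=\prod_{u<i\le t}(\Lambda_j/\Lambda_k)(X_i)$ is a mean-one martingale in $t$. Moreover,
$$Y_t^j:=W_t^je^{-Z_t^k}\le w\max_{u<t}e^{-Z_u^k}D_{u,t}^j.$$
We have $\mathsf Ee^{-Z_u^k/2}=\theta^u$ and $\mathsf E(D_{u,t}^j)^{1/2}=\theta_{jk}^{t-u}$. The maximal inequality gives $\mathsf E\sup_t(D_{u,t}^j)^{1/2}\le2$. Hence
$$\mathsf E\sup_t\sqrt{Y_t^j}\le\frac{2\sqrt w}{1-\theta},\qquad \mathsf E\sqrt{Y_t^j}\le\sqrt w\sum_{u<t}\theta^u\theta_{jk}^{t-u}.\tag{22}$$
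Write $\log R_t=Z_t^k+\eta_t$. Then $\eta_t\ge\log p_k$, and $\sup_t\eta_t$ is tight by (22). The overshoot of $\log R$ over $x$ is at most $\sup_t\eta_t-\log p_k$ plus the overshoot of $Z^k$ over $x-\log p_k$. These overshoots are therefore tight.

Next, let $\sigma$ be finite stopping times that tend to infinity in probability. If $\theta_{jk}\to1$, then $\Lambda_j/\Lambda_k\to1$ in probability, because $\mathsf E(\sqrt{\Lambda_j/\Lambda_k}-1)^2=2-2\theta_{jk}$. Otherwise, the second bound in (22) is summable in $t$, uniformly for large $n$, so $Y_\sigma^j\to0$ in probability. In both cases the recursion
$$Y_{\sigma+1}^j=\max\{Y_\sigma^j,e^{-Z_\sigma^k}\}\,(\Lambda_j/\Lambda_k)(X_{\sigma+1})$$
shows that $Y_{\sigma+1}^j-Y_\sigma^j\to0$ in probability. Thus $\eta_{\sigma+1}-\eta_\sigma\to0$ in probability, and iterating gives (11) for $M=\log R$. Lemma 2(i), applied to an arbitrary sequence of starting values, proves (21).

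Lemma 3(i), with $\xi=1/R_T$, gives
$$1=\sum_kp_k\sum_s\mathsf E_s^{P_n,\Lambda_kP_n}[a_s^k/R_T;\ s<T<\infty].$$
By Lemma 3(ii), the expected number of times $s<T$ with $\max_jV_s^j>w$ is at most $K\,\mathsf E_{P_n}T/((1-\theta)\sqrt w)$. For these times we use $1/R_T\le e^{-b}$. For the others we use (21) and the upper bound on $N$ in Lemma 3(ii). For every $j\ge1$ this yields
$$e^b\le(\delta+o(1))\big(j+\mathsf E_h[a_j]\,\mathsf E_{P_n}T\big)+\frac{K\,\mathsf E_{P_n}T}{(1-\theta)\sqrt w}.$$
Letting $n\to\infty$ and then $j,w\to\infty$ gives $\liminf e^{-b}\,\mathsf E_{P_n}T\ge1/(\alpha\delta)=1/v$.

*Losses.* The two limits in the theorem follow from (20) and (5).

If $\max_{k\in A}p_k\ge1/x$ for all $A\in\mathcal P$, then $\{k:p_k\ge1/x\}$ is a cover with at most $x$ elements. Uniform weights on a smallest cover achieve $x=\operatorname{cov}(\mathcal P)$. Likewise, $\sum_{k\in A}p_k\ge1/x$ for all $A\in\mathcal P$ exactly when $(xp_k)_k$ is a fractional cover of total mass $x$. ∎

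## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[4] A. Tartakovsky, I. Nikiforov and M. Basseville, *Sequential Analysis: Hypothesis Testing and Changepoint Detection*. CRC Press, 2014.

[5] Y. Mei, "Efficient scalable schemes for monitoring a large number of data streams," *Biometrika*, vol. 97, 2010.

[6] Y. Xie and D. Siegmund, "Sequential multi-sensor change-point detection," *Ann. Statist.*, vol. 41, 2013.

[7] G. Fellouris and G. Sokolov, "Second-order asymptotic optimality in multisensor sequential change detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1410.3815.

[8] J. Unnikrishnan, V. V. Veeravalli and S. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

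[9] T. L. Molloy and J. J. Ford, "Misspecified and asymptotically minimax robust quickest change detection," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[10] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

[11] H. Zhang, N. Rodosthenous and O. Hadjiliadis, "Robustness of the N-CUSUM stopping rule in a Wiener disorder problem," *Ann. Appl. Probab.*, vol. 25, 2015.

[12] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, 1977.

[13] G. Fellouris and A. G. Tartakovsky, "Nearly minimax one-sided mixture-based sequential tests," *Sequential Anal.*, vol. 31, 2012.

[14] H. de Oliveira, Y. Ishii and X. Lin, "Robust aggregation of correlated information," arXiv:2106.00088.

[15] N. Bertschinger and J. Rauh, "The Blackwell relation defines no lattice," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

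[16] P. Grünwald, R. de Heide and W. Koolen, "Safe testing," *J. R. Stat. Soc. Ser. B*, vol. 86, 2024.

[17] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[18] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[20] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[21] T. L. Lai and D. Siegmund, "A nonlinear renewal theory with applications to sequential analysis I," *Ann. Statist.*, vol. 5, 1977.

[22] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
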